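# The True BER of LMMSE Detectors on Correlated MIMO Channels: Sharp Accuracy of the Gaussian Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bit Error Rate (BER) of the Linear Minimum Mean-Square Error (LMMSE) detector is routinely computed as $\mathbb E\,Q(\sqrt\beta)$, where $\beta$ is the output Signal-to-Noise Ratio (SNR), as if the residual interference were Gaussian. This paper compares that formula, in relative terms, with the true BER of a QPSK user whose interferers send PSK or square QAM symbols. On receive-correlated Rayleigh channels with bounded power ratios, we obtain a deterministic expression for the ratio of the two. Its error vanishes as the number of interferers grows, uniformly in the number of antennas, the correlation and the noise level. For equal-power PSK users the limiting ratios fill the interval $[e^{-1/4},1]$. The value $e^{-1/4}$ is reached by square uncorrelated systems at high SNR, so the Gaussian formula is not always asymptotically exact. We also bound the ratio from both sides at every finite size. Finally, we prove that under independent uniform carrier phases the LMMSE detector never has a larger BER than zero forcing. This comparison was conjectured by Poor and Verdú and is known to fail for fixed phases.

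**Index Terms:** Large random matrices, correlated channels, Bit Error Rate (BER), Gaussian approximation, minimum mean square error, zero forcing, Multiple-Input Multiple-Output (MIMO) systems.

## I. Introduction

The error analysis of the LMMSE detector on fading channels is usually carried out in two steps. The interference left at the filter output is first replaced by a Gaussian variable, which for QPSK gives
$$\mathrm{BER}_G=\mathbb E\,Q(\sqrt\beta). \tag{1}$$
The distribution of the output SNR $\beta$ is then computed or approximated.

Much is known about the second step. Exact distributions are available for several channel models [3]–[5]. Li *et al.* [2] fitted a generalized Gamma law to three asymptotic moments. Kammoun, Kharouf, Hachem and Najim [1], whose work is our starting point, obtained these moments under arbitrary receive correlation. Moustakas and Kazakopoulos [6] later treated the tails by a large deviations method.

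The first step is less well understood. Poor and Verdú [7] showed that the output interference is close to Gaussian in several limits, and its asymptotic normality in large random systems was established in [8], [9]. A central limit theorem, however, controls only the absolute error of (1), which says little when the BER is itself small. In one direction, a general tail inequality for random signs [11] implies that the true BER is at most $3.18\,\mathrm{BER}_G$. There is no reverse inequality for a fixed channel, because discrete interference is bounded. To our knowledge, it has not been determined whether (1) has the right order of magnitude after averaging over the fading, uniformly in the SNR and the system size.

We answer this question for the channel model of [1], with $K$ interferers sending PSK or square QAM symbols.

1. At every size, $\mathrm{BER}/\mathrm{BER}_G$ is bounded below by a positive constant that depends only on the constellation and the near-far ratio. For equal-power PSK users the bound is explicit, tends to $e^{-1/4}$, and holds for all right-unitarily invariant fading (Theorem 1).
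2. For bounded power ratios, $\mathrm{BER}/\mathrm{BER}_G=e^{-\mu\kappa}+o(1)$ as $K\to\infty$, uniformly in the number of antennas, the correlation and the noise level (Theorem 3). Here $\mu$ depends on the constellation, and $\kappa$ is obtained by solving the fixed-point equations of [1] twice. This is our main result. It shows that the constant $e^{-1/4}$ is sharp.

We also return to the conjecture of [7] that the LMMSE detector always makes fewer errors than the zero-forcing (ZF) detector. It was proved there for two users whose cross-correlation is not too large, and disproved in general by Moustakides and Poor [10]. Theorem 2 shows that it is true, for any number of users, once the carrier phases are independent and uniform.

*Paper organization.* Section II gives the model and the exact BER. Section III contains the bounds valid at every size. The asymptotic formula is stated in Section IV and evaluated for uncorrelated channels in Section V. The theorems are proved in the appendices.

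## II. System Model and BER Expression

A receiver with $N\ge1$ antennas, which knows the channel, detects user $0$ in the presence of $K\ge1$ interferers. It observes
$$\mathbf r=\boldsymbol\Sigma\,[s_0,\dots,s_K]^T+\mathbf n,\qquad \boldsymbol\Sigma=K^{-1/2}\boldsymbol\Psi^{1/2}\mathbf Z\,\mathrm{diag}(p_0,\dots,p_K)^{1/2}.$$
The powers $p_j$ are positive and $\mathbf n\sim\mathcal{CN}(0,\rho\mathbf I)$ with $\rho>0$. Unless stated otherwise, $\mathbf Z=[\mathbf z_0,\dots,\mathbf z_K]$ has i.i.d. $\mathcal{CN}(0,1)$ entries. We take $\boldsymbol\Psi$ positive definite, since its kernel can be discarded.

The symbol $s_0$ is Gray-coded QPSK of unit energy. The entries of $\mathbf s=[s_1,\dots,s_K]^T$ are independent and uniform on a fixed unit-energy constellation, which is either PSK or square $4^m$-QAM. We set
$$\mu=2-\mathbb E|s_1|^4\in(0,1],\qquad q_j=p_j/p_0,\qquad \Lambda=\max_{j\ge1}p_0/p_j .$$
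Thus $\mu=1$ for PSK, and $\Lambda$ is the near-far ratio.

Multiplying $\mathbf r$ by $(p_0\boldsymbol\Psi/K)^{-1/2}$ puts the model in the form
$$\mathbf r=\mathbf z_0s_0+\mathbf H\mathbf s+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(0,\mathbf B),\qquad \mathbf B=\frac{K\rho}{p_0}\boldsymbol\Psi^{-1},$$
where $\mathbf H$ has columns $\mathbf h_j=\sqrt{q_j}\,\mathbf z_j$, $1\le j\le K$. Define
$$\mathbf W=\mathbf B+\mathbf H\mathbf H^*,\qquad \mathbf g=\mathbf W^{-1}\mathbf z_0,\qquad \beta=\mathbf z_0^*\mathbf g,\qquad \mathbf c=\mathbf H^*\mathbf g .$$
The LMMSE filter is a positive multiple of $\mathbf g$, its output SNR is $\beta$, and
$$\mathbf g^*\mathbf r=\beta s_0+\mathbf c^*\mathbf s+\mathbf g^*\mathbf n .$$
The residual interference has power $\eta=\|\mathbf c\|^2$, and the noise has power $\sigma^2=\mathbf g^*\mathbf B\mathbf g=\beta-\eta$.

Multiplying the $\mathbf h_j$ by independent uniform phases preserves the channel law. It rotates the $c_j$ and leaves $\beta$ and $\sigma$ unchanged. The true BER is therefore
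$$\mathrm{BER}=\mathbb EF,\qquad F=\mathbb P(Y>\beta\mid\mathbf Z),\qquad Y=\sum_{j=1}^K\sqrt2\,|c_js_j|\cos\theta_j+\sigma\zeta, \tag{2}$$
where the $\theta_j$ are independent uniform angles and $\zeta$ is standard normal. We write $\phi$ for the standard normal density, $Q(x)=\int_x^\infty\phi$, and
$$\mathcal R=\mathrm{BER}/\mathrm{BER}_G .$$

**Remark 1.** Let $\hat s_0=\mathbf g^*\mathbf r/\beta$. For any $d>0$, $\mathbb P(\mathrm{Re}(\hat s_0-s_0)>d)$ equals (2) for the system in which $p_0$ is replaced by $2d^2p_0$. The results stated for general powers therefore also cover a BPSK user and the decision boundaries of a QAM user.

## III. Bit Error Rate Bounds for All Dimensions

### A. Comparison with the Gaussian formula

**Theorem 1.** *For all $N$, $K$, $\boldsymbol\Psi$ and $\rho$, the following hold.*

*1) For arbitrary powers,*
$$C^{-1}e^{-C\Lambda}\le\mathcal R\le3.18,$$
*where $C$ depends only on the constellation.*

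*2) Suppose that $p_0=\dots=p_K$ and that the interferers use PSK. Let $\mathbf Z$ be any random matrix, with $\mathbf z_0\neq0$ almost surely, whose law is invariant under right multiplication by unitary matrices. Then*
$$\tfrac12\le\mathcal R\le e^{2/K}.$$
*If $K\ge8$, then also*
$$\mathcal R\ge\ell_K:=e^{\sqrt{K/2}}\Big(1-\frac1{\sqrt{2K}}\Big)^K .$$
*The sequence $\ell_K$ increases from $\ell_8>0.73$ to $e^{-1/4}\approx0.78$.*

Besides the model of [1], part 2 covers any nonzero fixed channel preceded by a Haar-distributed precoder. Section V shows that neither the limit $e^{-1/4}$ nor the exponential dependence on $\Lambda$ can be improved.

### B. Comparison with zero forcing

**Theorem 2.** *Let $\boldsymbol\Sigma$ be any deterministic matrix of full column rank, and multiply its columns $1,\dots,K$ by independent uniform phases. At every noise level, the phase-averaged BER of the LMMSE detector is at most that of the ZF detector. The inequality is strict unless column $0$ is orthogonal to all the others.*

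By averaging, the comparison holds for every full-column-rank fading model whose law is invariant under such phase changes. This includes the model of Section II when $N\ge K+1$.

## IV. Asymptotic Bit Error Rate

### A. Assumption

**Assumption 1.** There is a constant $\Lambda_0$, independent of $K$, such that $\Lambda_0^{-1}\le q_j\le\Lambda_0$ for all $j$.

Nothing is assumed about $N$, $\boldsymbol\Psi$ or $\rho$, which may depend on $K$ in any way.

### B. Computation of the correction factor

For $t\ge0$, the system
$$\delta=\mathrm{Tr}\big(\mathbf B+(t+\tilde\delta)\mathbf I\big)^{-1},\qquad\tilde\delta=\sum_{j=1}^K\frac{q_j}{1+q_j\delta} \tag{3}$$
has a unique positive solution $(\delta(t),\tilde\delta(t))$ [12], [1, Prop. 1]. The number $\delta(0)$ is the usual deterministic approximation of $\beta$. The shifted equations appear in [6]. Set
$$\Delta_j=\frac1{1+q_j\delta(1/2)}-\frac1{1+q_j\delta(0)},\qquad\kappa=\frac12\sum_{j=1}^K\Delta_j^2 .$$
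In the large-system approximation, $\Delta_j$ is the increase in the mean-square error of interferer $j$ when half of the average covariance of user $0$ is added to the noise.

**Theorem 3.** *Under Assumption 1,*
$$\sup\big|\mathcal R-e^{-\mu\kappa}\big|\xrightarrow[K\to\infty]{}0,$$
*where the supremum is over all $N$, $\boldsymbol\Psi$, $\rho$ and all admissible powers. Moreover,*
$$0\le\kappa\le\frac{\Lambda}{4(1+2b)},\qquad b=\frac{K\rho}{p_0\|\boldsymbol\Psi\|}. \tag{4}$$

**Remark 2.** Since $\kappa$ is bounded, $e^{-\mu\kappa}\,\mathbb EQ(\sqrt\beta)$ approximates the true BER with uniformly vanishing relative error, however small the BER is. By (4), no correction is needed when $p_0\|\boldsymbol\Psi\|/\rho=o(K)$. We do not obtain a rate of convergence. The theorem also leaves aside the separate error made by approximating the law of $\beta$.

## V. The Uncorrelated Channel

**Corollary 1.** *Let $\boldsymbol\Psi=\mathbf I$ and $p_1=\dots=p_K=p_0/\Lambda$, with $\Lambda$ fixed. Let $K\to\infty$ in such a way that*
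$$\frac{(N-K)^2}{K}+\frac{4\Lambda K\rho}{p_0}\longrightarrow w\in[0,\infty].$$
*Then*
$$\mathcal R\longrightarrow\exp\Big(-\frac\mu8\big(\sqrt{w+2\Lambda}-\sqrt w\big)^2\Big),$$
*the limit being $1$ when $w=\infty$.*

*Proof.* Put $x(t)=K/(1+\delta(t)/\Lambda)$ and $u=\Lambda(b+t)$. Then $\kappa=(x(1/2)-x(0))^2/(2K)$, and (3) becomes
$$x^2+(N-K+u)x-uK=0 .$$
If $w<\infty$, this gives $2x(t)/\sqrt K=(K-N)/\sqrt K+\sqrt{w+4\Lambda t}+o(1)$, which determines the limit of $\kappa$. In general,
$$0\le\frac{dx}{du}=\frac{K-x}{\sqrt{(N-K+u)^2+4uK}}\le\frac K{\sqrt{(N-K)^2+2uK}},$$
so $\kappa\to0$ if $w=\infty$. Apply Theorem 3. ∎

In this model, the Gaussian formula is thus asymptotically exact if and only if $|N-K|/\sqrt K+K\rho/p_0\to\infty$. For the square equal-power QPSK system, with $N=K+1$ and $K\rho/p_0\to0$, the true BER is asymptotically $e^{-1/4}$ times the value given by (1).

## Appendix A. Notations and Mathematical Tools

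We write $\mathbf W+t$ for $\mathbf W+t\mathbf I$, and
$$S=\sum_{j=1}^K|c_j|^4,\qquad\lambda(\beta)=-\frac d{d\beta}\log Q(\sqrt\beta).$$
The standard bounds on Mills' ratio give
$$\frac12\le\lambda(\beta)\le\frac{1+\beta}{2\beta}. \tag{5}$$

### A. Tilted channel laws

Let $\mathbb P_Q$ and $\mathbb P_a$ be the probability laws whose densities with respect to the channel law are proportional to $Q(\sqrt\beta)$ and $e^{-a\beta}$. Then
$$\mathcal R=\mathbb E_Q\big[F/Q(\sqrt\beta)\big]. \tag{6}$$
Craig's formula [14] reads $Q(\sqrt\beta)=\frac1\pi\int_0^{\pi/2}e^{-\beta/(2\sin^2\theta)}d\theta$. It shows that $\beta\mapsto Q(\sqrt\beta)$ is log-convex, and that $\mathbb P_Q$ is a mixture of the $\mathbb P_a$ with $a=1/(2\sin^2\theta)\ge1/2$. We regard $a$ as a random variable under $\mathbb P_Q$. The mixing density is increasing in $\theta$, so $a$ is tight uniformly over all systems.

Suppose that $\mathbf Z$ is Gaussian. Under $\mathbb P_a$, the law of $\mathbf H$ is reweighted by $\det\mathbf W/\det(\mathbf W+a)$. Given $\mathbf H$, we have $\mathbf z_0\sim\mathcal{CN}(0,\mathbf W(\mathbf W+a)^{-1})$, and hence
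$$\mathbf c\sim\mathcal{CN}(0,\boldsymbol\Xi),\qquad\boldsymbol\Xi=\mathbf H^*\mathbf W^{-1}(\mathbf W+a)^{-1}\mathbf H .$$
Since $\|\mathbf W^{-1/2}\mathbf H\|\le1$,
$$\|\boldsymbol\Xi\|\le2,\qquad\mathrm{Tr}\,\boldsymbol\Xi^k\le\mathrm{Tr}(\mathbf W+a)^{-k}\quad(k=1,2). \tag{7}$$
Put $\tau=\sum_j\Xi_{jj}^2$, so that $\mathbb E_Q[S\mid a,\mathbf H]=2\tau$.

### B. The error probability for a given channel

**Proposition 1.** *One always has $F\le3.18\,Q(\sqrt\beta)$. There are $\varepsilon_0,C>0$, depending only on the constellation, such that if $\varepsilon:=\max_j|c_j|^2\le\varepsilon_0$, then*
$$\Big|\log\frac F{Q(\sqrt\beta)}+\frac{\mu S}{16}\Big|\le C\big(\varepsilon S+\varepsilon^{1/12}\big).$$

*Proof.* Only $|s_j|$ enters (2), so any PSK may be replaced by QPSK. The real and imaginary parts of a $4^m$-QAM symbol are independent weighted sums of random signs. Write the $j$th term of $Y$ as $\sqrt2|c_j|\mathrm{Re}(e^{i\theta_j}s_j)$, which has the same law. Given the phases, $Y$ is then a limit in law of weighted sums of independent signs with variance $\beta$. By [11], such a sum exceeds $x\sqrt\beta$ with probability at most $Q(x)/(4Q(\sqrt2))<3.18\,Q(x)$. This proves the first claim.

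The variable $\sqrt2|s_j|\cos\theta_j$ is bounded and symmetric, with variance $1$ and fourth cumulant $-3\mu/2$. For $0\le t\le2$, the function $k(t)=\log\mathbb E[e^{tY}\mid\mathbf Z]$ therefore satisfies
$$k(t)=\frac{\beta t^2}2-\frac{\mu St^4}{16}+O(\varepsilon S),\qquad k'(t)=\beta t+O(S),\qquad k''(t)=\beta+O(S).$$
Since $S\le\varepsilon\beta$, the equation $k'(t)=\beta$ has a solution $t=1+O(S/\beta)$. At this point,
$$k(t)-t\beta=-\beta/2-\mu S/16+O(\varepsilon S).$$

After tilting by $e^{tY}$, the variable $Y-\beta$ is centered. It is the sum of a Gaussian variable and of independent terms of size $O(\sqrt\varepsilon)$. Let $M(x)=e^{x^2/2}Q(x)$. As $y\mapsto e^{-ty}\mathbf 1_{y>0}$ has total variation $2$, the Berry–Esseen theorem gives
$$F=e^{k(t)-t\beta}\Big(M\big(t\sqrt{k''(t)}\big)+O\big(\sqrt{\varepsilon/\beta}\big)\Big).$$
The function $M(x)$ is of order $1/(1+x)$, and $|xM'(x)|\le M(x)$. If $\beta\ge\sqrt\varepsilon$, the last factor is thus $M(\sqrt\beta)(1+O(\varepsilon^{1/4}))$, and the claim follows.

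If $\beta<\sqrt\varepsilon$, put $x=\sqrt\beta$ and $u=\sqrt{\varepsilon/\beta}$. The probability that $0<Y\le\beta$ is $O(x+u)$ by Berry–Esseen. It is also $O(\sqrt{x/u})$, by conditioning on everything except the phase attached to the largest $|c_j|$. It is therefore $O(x^{1/3})$. Both $F$ and $Q(\sqrt\beta)$ then equal $1/2+O(\varepsilon^{1/12})$, while $S\le\varepsilon^{3/2}$. ∎

### C. An integration by parts inequality

The next result limits the residual interference on the channels that cause errors. We differentiate along the unitary group, a standard device in random matrix theory (see, e.g., [13]).

**Proposition 2.** *If the law of $\mathbf Z$ is right-unitarily invariant and $\mathbf z_0\ne0$ almost surely, then*
$$\mathbb E_Q\big[(1+q_j\beta)\lambda(\beta)|c_j|^2\big]\le1\quad(1\le j\le K),\qquad\mathbb E_Q\sum_jq_j|c_j|^4\le4. \tag{8}$$

*Proof.* Let $\mathbf X=\mathbf Z^*\mathbf B^{-1}\mathbf Z$ and $\mathbf A=\mathrm{diag}(1,1/q_1,\dots,1/q_K)$. Define $\mathbf v$ by $v_0=1$ and $v_j=-\sqrt{q_j}\,c_j$. The matrix inversion lemma gives
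$$(\mathbf A+\mathbf X)\mathbf v=(1+\beta)\mathbf e_0,\qquad\mathbf v^*(\mathbf A+\mathbf X)=(1+\beta)\mathbf e_0^*. \tag{9}$$
Let $\mathbf R>0$ be the inverse of the lower right $K\times K$ block of $\mathbf A+\mathbf X$.

The quantities $\beta$, $v_j$ and $\bar v_j$ are rational functions of the entries of $\mathbf X$. Let $\partial$ denote differentiation in the direction $\mathbf e_0\mathbf e_j^*\mathbf X-\mathbf X\mathbf e_0\mathbf e_j^*$. Differentiating (9) yields
$$\partial\beta=-(\beta+q_j^{-1})v_j,\qquad\partial v_j=-v_j^2,\qquad\partial\bar v_j=-1+(\beta+q_j^{-1})R_{jj}.$$

The matrix $\mathbf e_0\mathbf e_j^*$ is a complex combination of anti-Hermitian matrices. Hence $\partial$ of a smooth function has mean zero on each compact orbit $\{\mathbf U^*\mathbf X\mathbf U\}$. Apply this to $f(\beta)v_j^r\bar v_j^{\,r+1}$, with $f\ge0$ smooth and $r\in\{0,1\}$, and drop the nonnegative term containing $R_{jj}$. On each orbit,
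$$\mathbb E\Big[\big(-(1+q_j\beta)f'(\beta)-rq_jf(\beta)\big)|c_j|^{2r+2}\Big]\le(r+1)\,\mathbb E\big[f(\beta)|c_j|^{2r}\big]. \tag{10}$$

For $r=0$, take $f(\beta)=Q(\sqrt{\beta+\epsilon})$, average over the orbits and let $\epsilon\to0$. Fatou's lemma gives the first bound.

For $r=1$, take $f(\beta)=Q(\sqrt{\beta+\epsilon})/(\beta+\epsilon)$ with $\epsilon<1/\max q_j$. The coefficient of $|c_j|^4$ in (10) is
$$f(\beta)\Big((1+q_j\beta)\lambda(\beta+\epsilon)+\frac{1-q_j\epsilon}{\beta+\epsilon}\Big)\ge\frac{q_j\beta f(\beta)}2 .$$
Sum over $j$, use $\eta f(\beta)\le Q(\sqrt\beta)$, and pass to the limit in the same way. ∎

For Gaussian $\mathbf Z$, it follows that
$$\mathbb E_Q\tau\le2\Lambda. \tag{11}$$

## Appendix B. Proof of Theorem 1

### A. Arbitrary powers

The upper bound follows from Proposition 1. For the lower bound, condition on $(a,\mathbf H)$. Symmetric convex sets are positively correlated under a centered Gaussian law [15]. Together with Markov's inequality and $-\log(1-e^{-x})\le2/x^2$, this gives
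$$\mathbb P_Q\Big(S\le4\tau,\ \max_j|c_j|^2\le\varepsilon_0\,\Big|\,a,\mathbf H\Big)\ge\frac12\prod_j\big(1-e^{-\varepsilon_0/\Xi_{jj}}\big)\ge\frac12e^{-2\tau/\varepsilon_0^2}.$$
On this event $F/Q(\sqrt\beta)\ge e^{-C'(1+\tau)}$ by Proposition 1. We conclude by (6), Jensen's inequality and (11).

### B. Equal powers

Given $(\beta,\eta)$, the vector $\mathbf c$ is uniform on a sphere, and $\|\mathbf s\|^2=K$. Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^{2K}$. For fixed $(\beta,\eta)$, put
$$f(r)=\mathbb P\big(\sqrt{2r\eta}\,u_1+\sigma\zeta>\beta\big).$$
Then $\mathrm{BER}=\mathbb Ef(K)$. Let $\Gamma_k$ denote an independent Gamma variable of shape $k$ and scale $1$, so that $\sqrt{2\Gamma_K}\,u_1$ is standard normal.

*Upper bound.* We compare densities as in [17]. Let $K\ge2$. At the point $\pm\sqrt{2y}$, the density of $\sqrt{2K}\,u_1$ divided by $\phi$ equals
$$\frac{\Gamma(K)}{\sqrt K\,\Gamma(K-1/2)}\,e^y(1-y/K)_+^{K-3/2}.$$
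The first factor is at most $1$, and the rest is largest at $y=3/2$. Using $\log(1-x)\le-x-x^2/2$, the logarithm of the ratio is at most $9/(8K)+27/(16K^2)\le2/K$. Hence $f(K)\le e^{2/K}Q(\sqrt\beta)$. For $K=1$, use Proposition 1.

*The function $f$ is nondecreasing and log-concave.* Add to $\sqrt{2r\eta}\,\mathbf u$ an independent $\mathcal N(0,\sigma^2\mathbf I_{2K})$ vector. The sum is spherically symmetric, and its squared norm has the law of $2\sigma^2\Gamma_{K+n}$ with $n$ Poisson of mean $x=r\eta/\sigma^2$. Therefore
$$f(r)=e^{-x}\sum_{n\ge0}\frac{\alpha_nx^n}{n!},\qquad\alpha_n=\mathbb E\psi(\Gamma_{K+n}),\qquad\psi(y)=\mathbb P\Big(u_1>\frac\beta{\sigma\sqrt{2y}}\Big).$$
The tail of $u_1$ is log-concave on $[0,1]$. Indeed its density is log-concave for $K\ge2$, and the tail is $\pi^{-1}\arccos$ for $K=1$. Thus $\psi$ is nondecreasing and log-concave.

For an integrable log-concave function $\chi$ on $(0,\infty)$, the map $k\mapsto\int_0^\infty y^{k-1}\chi(y)dy/\Gamma(k)$ is log-concave [16]. Taking $\chi(y)=e^{-y}\psi(y)$ shows that $\alpha_{n+1}/\alpha_n$ is nonincreasing. This ratio is at least $1$ because $\psi$ is nondecreasing. Now $d\log f/dx$ is the mean of $\alpha_{n+1}/\alpha_n-1$ under weights proportional to $\alpha_nx^n/n!$, and these weights increase stochastically with $x$. The assertion follows.

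*A pointwise lower bound.* Let $\gamma=(\log f)'(K)\ge0$ and $h=\lambda(\beta)\eta$. From $f(r)\le f(K)e^{\gamma(r-K)}$ we obtain
$$\mathbb Ef\Big(\frac{\Gamma_K}{1+\gamma}\Big)\le f(K)\,e^{-\gamma K}(1+\gamma)^K .$$
The left side is a Gaussian tail. By $\eta\le\beta$ and the log-convexity of $Q(\sqrt{\cdot})$, it equals
$$Q\Big(\frac\beta{\sqrt{\beta-\eta\gamma/(1+\gamma)}}\Big)\ge Q\big(\sqrt{\beta+\gamma\eta}\big)\ge Q(\sqrt\beta)\,e^{-\gamma h}.$$
Minimizing over $\gamma\ge0$ gives
$$\frac{f(K)}{Q(\sqrt\beta)}\ge e^h(1-h/K)_+^K=:G(h^2).$$

*Averaging.* By (5), $h\le(1+\beta)/2$. Summing the first bound of (8) over $j$, we get
$$\mathbb E_Qh^2\le\tfrac12\mathbb E_Q[(1+\beta)h]\le K/2 .$$
Since $G(h^2)\ge(1-h^2/K^2)_+^K\ge1-h^2/K$, we have $\mathcal R\ge1/2$.

Now let $K\ge8$ and $x=1/\sqrt{2K}\le1/4$. Then $G(K/2)=\ell_K$ and
$$-\log\ell_K=\frac14+\frac x6+\frac{x^2}8+\cdots,$$
which shows that $\ell_K$ increases to $e^{-1/4}$. The derivative of $G$ at $h^2$ is $-e^h(1-h/K)_+^{K-1}/(2K)$. So $G$ is concave on $[0,1]$ and convex on $[1,\infty)$. Its tangent at $K/2$ takes at $0$ the value
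$$\ell_K\Big(1+\frac1{4(1-x)}\Big)\le\frac{5/4+x/3}{e^{1/4}(1+x/6)}\le1=G(0).$$
This decreasing tangent therefore lies below $G$ everywhere. Taking expectations gives $\mathcal R\ge\ell_K$. ∎

## Appendix C. Proof of Theorem 2

Formula (2) applies with $[\mathbf z_0,\mathbf H]=\boldsymbol\Sigma$ and $\mathbf B=\rho\mathbf I$. Let $\mathbf f$ be the ZF filter, so that $\mathbf f^*\mathbf z_0=1$ and $\mathbf f^*\mathbf H=0$. Its SNR is $\beta_{ZF}=1/(\mathbf f^*\mathbf B\mathbf f)$ and its BER is exactly $Q(\sqrt{\beta_{ZF}})$.

Since $1=\mathbf f^*\mathbf W\mathbf g=\mathbf f^*\mathbf B\mathbf g$, the Cauchy–Schwarz inequality gives $\beta_{ZF}\le\sigma^2$. Also, $\eta=0$ exactly when $\mathbf H^*\mathbf z_0=0$, and the detectors then coincide. It suffices to prove that $F<Q(\sigma)$ when $\eta>0$.

### A. A Chernoff bound with factor one half

We claim that for a uniform angle $\theta$ and all $t,x\ge0$,
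$$\mathbb P(\cos\theta>x)\le\tfrac12\,\mathbb Ee^{t(\cos\theta-x)}. \tag{12}$$
We may assume that $x=\cos\theta_0$ with $0<\theta_0\le\pi/2$. The claim is then $2\theta_0\le\int_0^\pi e^{t(\cos\theta-x)}d\theta$. By Jensen's inequality, this integral is at least $\exp(-\int p\log p)$ for every density $p$ on $[0,\pi]$ such that $\int p\cos\ge x$.

If $\theta_0\le\pi/\sqrt6$, take $p(\theta)=2(l-\theta)_+/l^2$ with $l=\sqrt6\,\theta_0$. Its second moment is $\theta_0^2$, and $\cos\sqrt y$ is convex on $[0,\pi^2]$, so $\int p\cos\ge x$. Moreover, $\exp(-\int p\log p)=\sqrt{6e}\,\theta_0/2>2\theta_0$.

Otherwise $x<1/\pi$. Take $p(\theta)=(1+2x\cos\theta)/\pi$. Then $\int p\cos=x$, and
$$\exp\Big(-\int p\log p\Big)\ge\Big(\int p^2\Big)^{-1}=\frac\pi{1+2x^2}\ge\pi-2x\ge2\theta_0 .$$
This proves (12).

The interference $I=Y-\sigma\zeta$ is the real part of a circularly symmetric variable. It is therefore an independent nonnegative multiple of $\cos\theta$. The representation by random signs in the proof of Proposition 1 gives $\mathbb Ee^{tI}\le e^{t^2\eta/2}$. Applying (12) conditionally on the multiple and optimizing in $t$, we obtain
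$$\mathbb P(|I|>u)\le e^{-u^2/(2\eta)},\qquad u\ge0. \tag{13}$$

### B. End of the proof

Put $k=\beta/\sigma^2$, so that $1/\sigma^2+1/\eta=k/\eta$. We have $F=\mathbb EQ((\beta-I)/\sigma)$. Since $I$ is symmetric,
$$F=Q(\beta/\sigma)+\frac{\phi(\beta/\sigma)}\sigma\int_0^\infty\sinh(ku)\,e^{-u^2/(2\sigma^2)}\,\mathbb P(|I|>u)\,du .$$
By (13) and completion of the square, the integral is at most
$$\int_0^\infty\sinh(ku)\,e^{-ku^2/(2\eta)}du=\int_0^\eta e^{ku-ku^2/(2\eta)}du<\int_0^\eta e^{ku-u^2/(2\sigma^2)}du .$$
Consequently,
$$F<Q(\beta/\sigma)+\frac1\sigma\int_0^\eta\phi\Big(\frac{\beta-u}\sigma\Big)du=Q\Big(\frac{\beta-\eta}\sigma\Big)=Q(\sigma).\qquad∎$$

## Appendix D. Proof of Theorem 3

It suffices to consider an arbitrary sequence of systems with $K\to\infty$. Constants may depend on $\Lambda_0$, but never on $N$ or $\mathbf B$. Set
$$n=\mathrm{Tr}(\mathbf B+1/2)^{-1},\qquad\Delta=\sum_j\Delta_j,\qquad\pi_j=\frac{q_j^{-1}}{\sum_kq_k^{-1}} .$$
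All the $\pi_j$ are of order $1/K$.

### A. Deterministic estimates

Let $\delta_y(t)$ solve (3) with every $q_j$ replaced by $yq_j$. Repeat each eigenvalue of $\mathbf B$ and each power $m$ times, and give the entries of the enlarged matrix $\mathbf H_m$ the variances $q_j/m$. By the Marchenko–Pastur theorem in the form of [18],
$$\delta_y(t)=\lim_{m\to\infty}\frac1m\mathrm{Tr}\big(\mathbf B\otimes\mathbf I_m+t+y\mathbf H_m\mathbf H_m^*\big)^{-1}\quad\text{almost surely}.$$
Hence $\delta_y(t)$ is convex in $y$. As $b$ is the smallest eigenvalue of $\mathbf B$, the same formula gives
$$\frac{2b}{1+2b}\,\delta(0)\le\delta(1/2)\le\delta(0).$$
It follows that
$$0\le\Delta_j=\frac{q_j(\delta(0)-\delta(1/2))}{(1+q_j\delta(0))(1+q_j\delta(1/2))}\le\frac\Lambda{(1+2b)\,\delta(1/2)}. \tag{14}$$

Let $\nu(t)=\delta(t)\tilde\delta(t)\le K$, so that $\Delta=\nu(0)-\nu(1/2)$. The function $\tilde\delta$ is nondecreasing, and hence so is
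$$\nu(t)+t\delta(t)=\mathrm{Tr}\big[(t+\tilde\delta)(\mathbf B+t+\tilde\delta)^{-1}\big].$$
Thus $\Delta\le\delta(1/2)/2$. With (14), this proves (4), and in turn $\Delta=O(\sqrt K)$.

We also have
$$2\kappa-\Delta^2\|\boldsymbol\pi\|^2\to0. \tag{15}$$
Indeed, if $\delta(1/2)\ge K^{1/10}$, then (14) gives $\Delta_j=(1+o(1))\Delta\pi_j$ uniformly in $j$. Otherwise, since the $\Delta_j$ are within a constant factor of each other, both terms of (15) are $O(\Delta^2/K)=o(1)$.

Finally, the resolvent identity gives
$$0\le n-\delta(1/2)\le2\nu(1/2)\le2K. \tag{16}$$

### B. The Laplace transform of the SNR

Put $A(x)=\prod_j(1+q_jx)$ and
$$V(t)=\log\det(\mathbf B+t+\tilde\delta(t))+\log A(\delta(t))-\nu(t).$$
The exponent in the next proposition appears in [6]. What we need is an error bound that is uniform in $N$ and $\mathbf B$.

**Proposition 3.** *If $n\le K^2$ and $\max_jq_j\le q_+:=2\Lambda_0$, then*
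$$\log\mathbb Ee^{-\beta/2}=V(0)-V(1/2)+O(\log K).$$

*Proof.* We first estimate $\mathbb E\det(\mathbf W+t)$. Let $d_i$ be the eigenvalues of $(\mathbf B+t)^{-1}$, and let $e_k$ be the elementary symmetric polynomials. The Cauchy–Binet formula gives
$$\mathbb E\det(\mathbf W+t)=\det(\mathbf B+t)\sum_kk!\,e_k(d)\,e_k(q)=e^{V(t)}\sum_{k=0}^K\frac{\mathbb P(M_1=k)\,\mathbb P(M_2=k)}{e^{-\nu}\nu^k/k!}.$$
Here $M_1$ and $M_2$ are independent sums of independent Bernoulli variables, with parameters $d_i\tilde\delta/(1+d_i\tilde\delta)$ and $q_j\delta/(1+q_j\delta)$. Both have mean $\nu=\nu(t)$.

Chernoff's bound gives $\mathbb P(M_2=k)\le e^{k-\nu}(\nu/k)^k$, so the last sum is at most $e\sqrt K$. It is at least $\mathbb P(M_1+K-M_2=K)$. The variable $M_1+K-M_2$ is a Bernoulli sum with mean $K$ and variance at most $2K$. An integer mean of a Bernoulli sum is a mode [19], so by Chebyshev's inequality this probability is at least a constant times $K^{-1/2}$. Thus
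$$\log\mathbb E\det(\mathbf W+t)=V(t)+O(\log K). \tag{17}$$

Now let $a=1/2$. Writing an inverse determinant as a Gaussian integral,
$$\mathbb Ee^{-a\beta}=\mathbb E\frac{\det\mathbf W}{\det(\mathbf W+a)}=\frac1{\pi^N}\int_{\mathbb C^N}\frac{e^{-\mathbf x^*(\mathbf B+a)\mathbf x}}{A(\|\mathbf x\|^2)}\,\mathbb E_{\mathbf x}\det\mathbf W\,d\mathbf x,$$
where under $\mathbb E_{\mathbf x}$ the $\mathbf z_j$ are independent Gaussian vectors with covariances $(\mathbf I+q_j\mathbf x\mathbf x^*)^{-1}$. These covariances lie between $\mathbf J^2=(\mathbf I+q_+\mathbf x\mathbf x^*)^{-1}$ and $\mathbf I$. Since $\det\mathbf W$ is affine and increasing in each $\mathbf z_j\mathbf z_j^*$,
$$\mathbb E\det\mathbf W\ge\mathbb E_{\mathbf x}\det\mathbf W\ge\det\mathbf J^2\;\mathbb E\det(\mathbf J^{-1}\mathbf B\mathbf J^{-1}+\mathbf H\mathbf H^*)\ge\frac{\mathbb E\det\mathbf W}{1+q_+\|\mathbf x\|^2}.$$
The last step uses the unitary invariance of $\mathbf H\mathbf H^*$, and the fact that $\mathbf J^{-1}\mathbf B\mathbf J^{-1}$ has the eigenvalues of $\mathbf B^{1/2}\mathbf J^{-2}\mathbf B^{1/2}\ge\mathbf B$.

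Let $\xi$ be the squared norm of a $\mathcal{CN}(0,(\mathbf B+a)^{-1})$ vector. Then $\mathbb E\xi=n$ and
$$\mathbb E\det(\mathbf W+a)^{-1}=\frac{\mathbb E[1/A(\xi)]}{\det(\mathbf B+a)} .$$
The decreasing functions $1/A(\xi)$ and $1/(1+q_+\xi)$ are positively correlated. With Jensen's inequality, we obtain
$$\frac1{1+q_+n}\le\frac{\mathbb Ee^{-a\beta}}{\mathbb E\det\mathbf W\cdot\mathbb E\det(\mathbf W+a)^{-1}}\le1 .$$

It remains to show that $\log\mathbb E\det(\mathbf W+a)^{-1}=-V(a)+O(\log K)$. The lower bound follows from Jensen's inequality and (17). For the upper bound, evaluate $\delta,\tilde\delta,\nu$ at $a$, and let
$$D(u)=\det(\mathbf I+u(\mathbf B+a)^{-1}),\qquad v=V(a)-\log\det(\mathbf B+a)=\log\big(D(\tilde\delta)A(\delta)\big)-\nu .$$
The inequalities $x/(1+x)\le\log(1+x)\le x$ give $0\le v\le2q_+Kn$. The function $\log(D(\nu/x)A(x))$ is convex in $\log x$ and stationary at $x=\delta$. By Chernoff's bound,
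$$\mathbb P(\xi\le x)\le e^\nu/D(\nu/x)\le e^{-v}A(x).$$
Therefore $\mathbb E[1/A(\xi)]\le\int_0^1\min(1,e^{-v}/y)\,dy=(1+v)e^{-v}$. ∎

### C. The profile of the residual interference

**Proposition 4.** *In $\mathbb P_Q$-probability,*
$$\max_j|c_j|\to0,\qquad S-2\eta^2\|\boldsymbol\pi\|^2\to0 .$$
*If $n>K^2$ along the sequence, then also $S\to0$.*

*Proof.* Let $\mathbf G(t)=(\mathbf W+t)^{-1}$, $\mathbf G_j(t)=(\mathbf W-\mathbf h_j\mathbf h_j^*+t)^{-1}$ and $X_j(t)=1+\mathbf h_j^*\mathbf G_j(t)\mathbf h_j$. Since $1/X_j(t)=1-\mathbf h_j^*\mathbf G(t)\mathbf h_j$,
$$a\,\Xi_{jj}=\frac1{X_j(a)}-\frac1{X_j(0)},\qquad\sum_j\Big(\frac1{X_j(t)}-\frac1{X_j(0)}\Big)\le t\,\mathrm{Tr}\,\mathbf G(t). \tag{18}$$
As $a$ is tight, in Steps 1 and 2 we may work under $\mathbb P_a$, uniformly for $a$ in a bounded interval $[1/2,a_0]$.

*Step 1: the tilt is mild on each column.* Let $\mathbf M\ge0$, let $\mathbf z$ be standard Gaussian, and put $X=1+\mathbf z^*\mathbf M\mathbf z$. Minkowski's inequality gives $\|X\|_4=O(\mathbb EX)$. Hölder's inequality then gives $\mathbb EX=O((\mathbb E\sqrt X)^2)$. If $\|\mathbf M\|\le l$, Chernoff's bound gives
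$$\mathbb P(\mathbf z^*\mathbf M\mathbf z\le\mathrm{Tr}\,\mathbf M/4)\le e^{-\mathrm{Tr}\,\mathbf M/(4l)},$$
and hence $\|1/X\|_4=O_l(1/\mathbb EX)$.

Under $\mathbb P_a$, given the other columns of $\mathbf H$, the Gaussian law of $\mathbf z_j$ is reweighted by $\omega=X_j(0)/X_j(a)$. For that Gaussian law,
$$\|\omega\|_2\le\|X_j(0)\|_4\,\|1/X_j(a)\|_4,\qquad\mathbb E\omega\ge\frac{(\mathbb E\sqrt{X_j(0)})^2}{\mathbb EX_j(a)} .$$
Since $\|q_j\mathbf G_j(a)\|\le2\Lambda_0$, we get $\|\omega\|_2=O(\mathbb E\omega)$. So an event whose conditional Gaussian probability is always at most $p$ has $\mathbb P_a$-probability $O(\sqrt p)$.

*Step 2: the Euclidean distance from $(\Xi_{jj})_j$ to the line $\mathbb R\boldsymbol\pi$ tends to $0$ in probability.* Put $T=\mathrm{Tr}\,\mathbf G(a)$. We distinguish two events.

Suppose first that $T\le K^{1/10}$. For $\mathbf M\ne0$, Chernoff's bound gives $\mathbb P(\mathbf z^*\mathbf M\mathbf z\le x\,\mathrm{Tr}\,\mathbf M)\le ex$. By Step 1 and Markov's inequality, with probability tending to one at least half of the indices $j$ satisfy
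$$\mathbf z_j^*\mathbf G_j(a)^2\mathbf z_j\ge\frac{\mathrm{Tr}\,\mathbf G_j(a)^2}{\log K},\qquad X_j(a)\le\big(1+q_j\mathrm{Tr}\,\mathbf G_j(a)\big)\log K .$$
By interlacing, $\mathrm{Tr}\,\mathbf G_j(a)^2\ge\mathrm{Tr}\,\mathbf G(a)^2$ and $\mathrm{Tr}\,\mathbf G_j(a)\le T+2$. On the other hand,
$$\sum_j\frac{\mathbf h_j^*\mathbf G_j(a)^2\mathbf h_j}{X_j(a)^2}=\mathrm{Tr}\big(\mathbf G(a)^2\mathbf H\mathbf H^*\big)\le T .$$
With (7), this yields $\tau\le\mathrm{Tr}\,\mathbf G(a)^2=O((1+T)^3K^{-1}\log^3K)=o(1)$.

Suppose next that $T>K^{1/10}$. Fix $\epsilon\in(0,1/2)$ and put $l=\log^2K$. The three matrices $\mathbf G_j(\epsilon)$, $\mathbf G_j(a)$ and $\mathbf G_j(\epsilon)\mathbf G_j(a)$ have norm at most $2/\epsilon$. By Bernstein's inequality, Step 1 and a union bound, with probability tending to one each such matrix $\mathbf M$ satisfies
$$|\mathbf z_j^*\mathbf M\mathbf z_j-\mathrm{Tr}\,\mathbf M|\le l\,(1+\sqrt{\mathrm{Tr}\,\mathbf M}),$$
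simultaneously for all $j$. By interlacing, replacing $\mathbf G_j$ by $\mathbf G$ changes each trace by at most $2/\epsilon$. In particular,
$$X_j(t)=(1+o(1))\,q_j\mathrm{Tr}\,\mathbf G(t),\qquad t\in\{\epsilon,a\}, \tag{19}$$
uniformly in $j$.

Write $a\,\Xi_{jj}=x_j+y_j$, where
$$x_j=\frac1{X_j(\epsilon)}-\frac1{X_j(0)}\ge0,\qquad y_j=\frac1{X_j(a)}-\frac1{X_j(\epsilon)}\ge0 .$$
Bound each sum of squares by the maximum times the sum. Then (18) and (19) give $\|\mathbf x\|^2\le2\Lambda_0\epsilon$ and $\|\mathbf y\|^2\le2\Lambda_0a$ for large $K$. With $U=\mathrm{Tr}\,\mathbf G(\epsilon)\mathbf G(a)$, the resolvent identity gives
$$y_j=(a-\epsilon)\frac{\mathbf h_j^*\mathbf G_j(\epsilon)\mathbf G_j(a)\mathbf h_j}{X_j(\epsilon)X_j(a)}=(1+o(1))\,\frac{(a-\epsilon)\big(U+O_\epsilon(l(1+\sqrt U))\big)}{q_j\,T\,\mathrm{Tr}\,\mathbf G(\epsilon)} .$$
If $U\ge l^3$, then $\mathbf y$ is within $o(1)$ of a multiple of $\boldsymbol\pi$. If $U<l^3$, then $\max_jy_j=O_\epsilon(l^3/T^2)$, so that $\|\mathbf y\|^2=O_\epsilon(l^3/T)=o(1)$. Letting $\epsilon\to0$ completes Step 2.

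If $n>K^2$, interlacing gives $T\ge n/(2a_0)-2K$. Then (18) and (19) show that $\tau=O(K/T^2)\to0$, and so $S\to0$.

*Step 3: from $\boldsymbol\Xi$ to $\mathbf c$.* The map $\mathbf x\mapsto\mathbf x-(\sum_jx_j)\boldsymbol\pi$ has bounded norm and vanishes on $\mathbb R\boldsymbol\pi$. By Step 2,
$$\sum_j(\Xi_{jj}-\pi_j\mathrm{Tr}\,\boldsymbol\Xi)^2\to0 .$$
By (11), $\tau$ is tight, and $\mathrm{Tr}\,\boldsymbol\Xi\le\sqrt{K\tau}$. Therefore, in $\mathbb P_Q$-probability,
$$\tau-(\mathrm{Tr}\,\boldsymbol\Xi)^2\|\boldsymbol\pi\|^2\to0,\qquad\sum_j\Xi_{jj}^3\le\tau\max_j\Xi_{jj}\to0 .$$
Given $(a,\mathbf H)$, the variables $S$, $\eta$ and $\sum_j|c_j|^6$ have means $2\tau$, $\mathrm{Tr}\,\boldsymbol\Xi$ and $6\sum_j\Xi_{jj}^3$. Wick's formula and (7) give
$$\mathrm{var}\,S\le20\sum_{j,k}\Xi_{jj}\Xi_{kk}|\Xi_{jk}|^2\le40\sum_j\Xi_{jj}^3,\qquad\mathrm{var}\,\eta=\mathrm{Tr}\,\boldsymbol\Xi^2\le2\sqrt{K\tau}.$$
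Since $\|\boldsymbol\pi\|^2=O(1/K)$, the proposition follows. ∎

### D. End of proof of Theorem 3

We show that $S-16\kappa\to0$ in $\mathbb P_Q$-probability. Passing to subsequences, we may assume that either $n>K^2$ throughout or $n\le K^2$ throughout. In the first case, $S\to0$ by Proposition 4, and $\kappa\to0$ by (14) and (16).

Assume that $n\le K^2$. Let $\beta_y$ and $V_y$ correspond to the powers $yq_j$. Simultaneous diagonalization of $\mathbf B$ and $\mathbf H\mathbf H^*$ gives $\beta_y=\sum_iw_i/(1+yx_i)$ with $w_i,x_i\ge0$. Also, $\eta=-\partial_y\beta_y|_{y=1}=\sum_iw_ix_i/(1+x_i)^2$. Comparing term by term,
$$\beta_y\le\beta-(1-1/y)\,\eta,\qquad y>0. \tag{20}$$

The expression defining $V$ is stationary in $(\delta,\tilde\delta)$ at the solution of (3). Hence
$$V_y(0)-V_y(1/2)=-\int_0^{1/2}\delta_y(t)\,dt,$$
and the derivative of this function at $y=1$ is $\nu(0)-\nu(1/2)=\Delta$. The function is concave in $y$, because $\delta_y(t)$ is convex.

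Take $y=1/(1-u)$ with $|u|\le1/2$. By (20), Proposition 3 and this concavity,
$$\mathbb E_{1/2}\,e^{u\eta/2}\le\frac{\mathbb Ee^{-\beta_y/2}}{\mathbb Ee^{-\beta/2}}\le K^{O(1)}e^{(y-1)\Delta}\le K^{O(1)}e^{(u+2u^2)\Delta}.$$
Choose $u=\pm K^{-1/4}$ and recall that $\Delta=O(\sqrt K)$. We obtain
$$\mathbb P_{1/2}\big(|\eta/2-\Delta|>K^{3/8}\big)\le K^{O(1)}e^{-K^{1/8}}. \tag{21}$$

The density of $\mathbb P_Q$ with respect to $\mathbb P_{1/2}$ is proportional to $e^{\beta/2}Q(\sqrt\beta)$, which is of order $1/(1+\sqrt\beta)$. Since $\mathbb E_{1/2}\beta=\mathbb E_{1/2}\mathrm{Tr}(\mathbf W+1/2)^{-1}\le n\le K^2$, Jensen's inequality shows that this density is $O(K)$. So (21) also holds under $\mathbb P_Q$. With Proposition 4 and (15), we get, in probability,
$$S=8\Delta^2\|\boldsymbol\pi\|^2+o(1)=16\kappa+o(1).$$

Finally, $\max_j|c_j|\to0$ and $\kappa$ is bounded, so Proposition 1 gives
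$$\frac F{Q(\sqrt\beta)}-e^{-\mu\kappa}\to0$$
in $\mathbb P_Q$-probability. The ratio $F/Q(\sqrt\beta)$ lies in $[0,3.18]$. Taking expectations in (6) completes the proof. ∎
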